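# A Power Mask Makes Selfish Random Access Order-Optimal for Independently Located Wireless Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper compares selfish random access with a scheduler that sees all node locations and optimizes all transmission powers. Transmitter-receiver pairs are placed independently, according to arbitrary distributions, in a metric space. Reception is governed by the signal-to-interference-plus-noise ratio (SINR) under power-law path loss without fading, and throughput is the expected number of delivered packets. Firstly, a power mask, i.e., a power limit for each point of the space, is constructed from the mean traffic distribution alone. Secondly, every Nash equilibrium under this mask is shown to attain a constant fraction of the scheduler's throughput. This holds when nodes know only their own links, and also when they have arbitrary further information. The constant depends only on the path loss exponent, the SINR threshold and the range of the costs of failed packets. Finally, if pairwise correlations of locations are bounded by $K$ and nodes know only their own links, the loss is shown to be $O(K)$, which is tight.

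## Categories and Subject Descriptors

C.2.1 [**Network Architecture and Design**]: Wireless communication

## 1. INTRODUCTION

### 1.1 Background and Motivation

A scheduler that knows every node location can select compatible links and tune their powers to one another. In a large network this knowledge is expensive, and nodes need not report it truthfully. Inaltekin, Chiang and Poor [1] therefore introduced a game in which each node knows its own location and only the distribution of the others. A node gains from a delivered packet and pays for a failed one. For a single sink, they showed that best responses are cut-off rules, and they described the equilibria. They proposed ad hoc networks and multi-packet reception as the next cases to study.

The question behind this program is how much throughput a network loses by giving up both location exchange and cooperation. We answer it for ad hoc networks in the SINR model. If links are located independently, *the loss is a constant factor*, provided that a suitable power limit $\psi(x)$ is fixed in advance for each transmitter position $x$. Our main result, Theorem 3, is the inequality

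$$\mathbb E[\mathrm{OPT}]\le C\,(T+R).$$

Here OPT is the number of packets delivered by the fully informed scheduler, which is not bound by the mask. $T$ is the throughput of any behavior obeying the mask, and $R$ is its total regret, which vanishes at equilibrium. The constant is large. However, it does not depend on the number of nodes, the location distributions, the link lengths, the dimension, the noise level, or what nodes know about each other. We also give examples in which the conclusion fails without the mask, without independence, or without geometric path loss.

There are two main difficulties. The first is that optimal powers depend on the whole configuration. One cannot simply adapt powers to the mean interference, which may be infinite because of rare nearby transmitters. We show that, on average over configurations, a constant fraction of the optimal links have at least one uncrowded end. For these links, the singularity of the path loss can be removed. The second difficulty is that informed nodes may transmit exactly when they do the most harm. We handle this with an interference bound that holds for all transmitter positions simultaneously.

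### 1.2 Related Work

Selfish access to one receiver with multi-packet reception is studied in [2], and ALOHA games in homogeneous Poisson networks in [3].

Andrews and Dinitz [4] introduced the SINR game on a fixed set of links. Ásgeirsson and Mitra [5] proved that no-regret play is within a constant factor of the *uniform power* optimum. Against optimal power control their factor is $O(\log\Delta)$, where $\Delta$ is the ratio of the extreme link lengths. Dinitz and Parter [6] showed that a logarithmic loss does occur. Dams, Hoefer and Kesselheim [7] obtained constant factors when fixed links have independently available channels, and showed that independence is needed. The papers [5] and [7] are the closest to our equilibrium analysis. Neither gives a constant factor against optimal power control.

Kesselheim [8, 9] approximates the power control optimum within a constant factor by a centralized algorithm that sees all links. A fixed rule that sets power from link length loses a factor $\Theta(\log\log\Delta)$, even with centralized link selection [10]. For stochastic requests, Göbel et al. [11] give online algorithms for SINR-type conflicts with polylogarithmic ratios. Their algorithms see earlier requests but must avoid all failures. We know of no earlier constant bound against optimal power control for arbitrarily distributed links that see only themselves, even if they cooperate.

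Several of our tools are borrowed. Property 2 and the counting of blocked links adapt [5]. Property 3 is a form of the sparsity condition in [8, 9]. The recursion in Property 5 is a smoothed, reversed version of the one in [8]. Link reversal and the separate treatment of weak links appear in [9]. Deviations that imitate the optimum in distribution are standard for Bayesian games [12], and the net counting in Property 4 resembles that used for well-separated pair decompositions [13]. We prove everything we need except the existence of equilibria.

## 2. NETWORK MODEL AND NODE STRATEGIES

### 2.1 Network Model

The network domain is a complete separable metric space $(X,d)$. A *link* $t=(x_t,y_t)$ consists of a transmitter and a receiver, and has length $\ell_t=d(x_t,y_t)>0$. We write $d(z,t)$ for the distance from a point $z$ to the nearer end of $t$, and $d(s,t)$ for the least distance between an end of $s$ and an end of $t$.

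There are $n$ nodes. Node $i$ is either idle or has a link $L_i=(x_i,y_i)$, and this state is random. Let $\mu_i(A)=\mathbb P(L_i\in A)$ for Borel sets $A$ of links. The *mean measure* is $\Lambda=\sum_i\mu_i$. We say that the links are *independent* if the $n$ states are. The $\mu_i$ need not be equal, and links may share ends. The total mass of a measure $\nu$ is denoted by $|\nu|$.

Node $i$ uses a power $p_i\in[0,1]$, where $p_i=0$ means backing off. Idle nodes back off. Fix $\alpha>0$, $\beta>0$ and a noise level $N\ge0$. A transmission by node $i$ succeeds if

$$\frac{p_i}{d(x_i,y_i)^\alpha}>\beta(N+I_i),\qquad I_i=\sum_{j\ne i:\,p_j>0}\frac{p_j}{d(x_j,y_i)^\alpha}.\tag{1}$$

A positive number divided by zero is $\infty$. Thresholds $\beta<1$ allow multi-packet reception. As in [1], the utility $u_i$ is $1$ for a success, $-c_i$ for a failure, and $0$ for backing off. We assume $0<\underline c\le c_i\le\bar c$.

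A set of nodes is *successful* if, for some powers, all its members satisfy (1) when only they transmit. OPT is the largest size of a successful set in the realized network. Rational powers suffice in (1), so an optimal set can be selected measurably.

### 2.2 Node Strategies

DEFINITION 1. *A power mask is a Borel function $\psi:X\to[0,1]$. A behavior under $\psi$ is a random power vector with $p_i\le\psi(x_i)$ for all non-idle nodes. It may depend on all the links in any way. Its throughput $T$ is the expected number of successes.*

DEFINITION 2. *A local strategy of node $i$ chooses a power obeying the mask, using only the state of node $i$ and private randomness. The regret of node $i$ in a given behavior is*

$$R_i=\max\Big\{0,\ \sup_{\sigma}\mathbb E[u_i(\sigma,\mathbf p_{-i})]-\mathbb E[u_i(\mathbf p)]\Big\},$$

*where $\sigma$ ranges over local strategies. We put $R=\sum_iR_i$.*

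Suppose that each node observes its own state and any additional signal, and that nodes then act simultaneously. Local strategies are available to every node. Hence every (Bayesian) Nash equilibrium has $R=0$, whatever the signals are.

## 3. POWER MASKS AND NASH EQUILIBRIA

### 3.1 Best Response Strategies and Access Plans

We first note that the cut-off phenomenon of [1] persists under any mask.

PROPERTY 1. *Let the links be independent and let nodes observe only their own states. Against any strategies of the others, node $i$ has a best response of the following form: on link $(x,y)$, transmit with power $\psi(x)$ if $d(x,y)\psi(x)^{-1/\alpha}<d_i^*(y)$, and back off otherwise. A Nash equilibrium exists in randomized strategies.*

PROOF. No positive power is better than $\psi(x)$. With $D=d(x,y)\psi(x)^{-1/\alpha}$, the success probability at this power is $\mathbb P\{I(y)<\beta^{-1}D^{-\alpha}-N\}$, where $I(y)$ is the interference from the other nodes at $y$. This is non-increasing and right-continuous in $D$. It therefore exceeds $c_i/(1+c_i)$ exactly on an interval $0<D<d_i^*(y)$.

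A game with finitely many players and actions, independent types and bounded measurable payoffs has an equilibrium in randomized strategies [14]. Apply this to the two actions $0$ and $\psi(x)$. □

A link $t$ using power $p$ succeeds if its interference is below the *margin*

$$m(t,p)=\frac{p}{\beta\ell_t^\alpha}-N.$$

Put $m_\psi(t)=m(t,\psi(x_t))$. When $m_\psi(t)>0$, define

$$a_\psi(x,t)=\min\Big\{1,\frac{\psi(x)}{m_\psi(t)\,d(x,y_t)^\alpha}\Big\},$$

with $a_\psi(x,t)=0$ if $\psi(x)=0$. This is the largest share of the margin of $t$ that a transmitter at $x$ can consume.

DEFINITION 3. *An access plan is a mask $\psi$ together with a measure $\nu\le\Lambda$ such that $m_\psi>0$ $\nu$-almost everywhere and*

$$\int a_\psi(x,t)\,d\nu(t)\le1\quad\text{for all }x\in X.\tag{2}$$

*We let $\Gamma(\Lambda)$ be the supremum of $|\nu|$ over all plans.*

We will bound $\mathbb E[\mathrm{OPT}]$ in terms of $\Gamma(\Lambda)$, and then bound the mass of a plan in terms of $T+R$. In Sections 3.2 and 3.3, independence is not assumed, and $C$ denotes constants that depend only on $\alpha$ and $\beta$.

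### 3.2 Properties of Successful Sets

In sums over a set $S$ of nodes, we identify nodes with their links, counted with multiplicity. The mean measure of a random set $S$ is $A\mapsto\mathbb E|\{i\in S:L_i\in A\}|$. It is at most $\Lambda$.

PROPERTY 2. *If a random set $S$ is successful with powers in $[1/2,1]$, there is a plan with $\psi\equiv1$ and $|\nu|\ge\mathbb E|S|/C$.*

PROOF. Take $\psi\equiv1$. By (1), each $t\in S$ has $\sum_{s\in S,s\ne t}d(x_s,y_t)^{-\alpha}<2m_\psi(t)$. Thus $m_\psi(t)>0$ and $\sum_{s,t\in S}a_\psi(x_s,t)\le3|S|$. The set $S'$ of those $s\in S$ with $\sum_{t\in S}a_\psi(x_s,t)\le6$ has size at least $|S|/2$.

Given $x$, let $s\in S'$ have the transmitter nearest to $x$. For $t\in S'$,

$$d(x_s,y_t)\le d(x_t,x)+d(x,y_t)\le\ell_t+2d(x,y_t).$$

Let $\rho_t=m_\psi(t)^{-1/\alpha}\ge\beta^{1/\alpha}\ell_t$. Since $a_\psi(x,t)=(\rho_t/\max\{\rho_t,d(x,y_t)\})^\alpha$, we obtain

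$$a_\psi(x,t)\le(2+\beta^{-1/\alpha})^\alpha a_\psi(x_s,t).$$

Hence the mean measure of $S'$, divided by $6(2+\beta^{-1/\alpha})^\alpha$, satisfies (2). □

For general powers we use a condition that does not mention powers and is preserved by averaging.

DEFINITION 4. *A finite measure $\nu$ on links is sparse if*

$$\int_{\ell_t\ge r}\Big(\frac r{r+d(z,t)}\Big)^\alpha d\nu(t)\le1\quad\text{for all }z\in X,\ r>0.\tag{3}$$

For links $s,t$ and a positive power function $P$, put

$$w(s,t)=\Big(\frac{\min\{\ell_s,\ell_t\}}{\min\{\ell_s,\ell_t\}+d(s,t)}\Big)^\alpha,\qquad b_P(s,t)=\frac{P(s)\,\ell_t^\alpha}{P(t)\,d(x_s,y_t)^\alpha}.$$

PROPERTY 3. *For every random successful set $S$, there is a sparse $\nu$, bounded by the mean measure of $S$, with $|\nu|\ge\mathbb E|S|/C$.*

PROOF. Fix a realization, and let $P$ give the powers of its members. Take distinct $s,t\in S$ with $\ell_s\le\ell_t$, and let $D=\ell_s+d(s,t)$. One end of $t$ is within $D$ of both ends of $s$, and the other is within $D+\ell_t$ of both. Therefore

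$$b_P(s,t)\,b_P(t,s)\ge\Big(\frac{\ell_s\ell_t}{D(D+\ell_t)}\Big)^\alpha\ge\Big(\frac{\ell_s^2}{2D^2}\Big)^\alpha=2^{-\alpha}w(s,t)^2.$$

By (1), $\sum_{s\ne t}b_P(s,t)<1/\beta$ for each $t$. The arithmetic-geometric mean inequality now gives $\sum_{s,t\in S}w(s,t)\le A|S|$, where $A=1+2^{\alpha/2}/\beta$. The set $S'$ of those $s$ with $\sum_{t\in S}w(s,t)\le2A$ has size at least $|S|/2$.

Fix $z$ and $r$. Among the links of $S'$ of length at least $r$, let $s$ be nearest to $z$. Each of these links $t$ has $d(s,t)\le2d(z,t)$, so

$$\Big(\frac r{r+d(z,t)}\Big)^\alpha\le2^\alpha w(s,t).$$

Hence the mean measure of $S'$, divided by $2^{\alpha+1}A$, is sparse. □

Sparsity allows arbitrarily many short links near an end of a long link. We next show that, for at least half of the mass, this does not happen at both ends.

DEFINITION 5. *Let $M=20\cdot2^\alpha$. An end $e$ of a link $t$ is free with respect to $\nu$ if $\nu\{s:d(e,s)\le\ell_t/32\}\le M$. Otherwise it is crowded.*

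PROPERTY 4. *Let $\nu$ be sparse, with link lengths in a compact subinterval of $(0,\infty)$. The links with two crowded ends have mass at most $|\nu|/2$.*

PROOF. Say that $t$ has scale $k$ if $2^{k+3}\le\ell_t<2^{k+4}$. All scales lie in a finite range $k_0,\dots,k_1$. Call a closed ball *heavy* if the links with an end in it have mass greater than $M$.

For $k=k_0,\dots,k_1$ in turn, keep selecting heavy balls of radius $2^{k-1}$ that are disjoint from all balls selected so far, until none is left. A link has ends in at most two selected balls. So the set $V$ of their centers satisfies $|V|\le2|\nu|/M$.

If $e$ is a crowded end of a link of scale $k$, the ball of radius $2^{k-1}$ around $e$ is heavy. It meets a selected ball of radius at most $2^{k-1}$. Thus $d(e,V)\le2^k$.

Put $V_{k_0-1}=V$. For $k\ge k_0$, let $V_k$ be a maximal subset of $V_{k-1}$ with pairwise distances at least $2^k$. Every point of $V$ is within $\sum_{j=k_0}^k2^j<2^{k+1}$ of $V_k$.

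Now let $t$ have scale $k$ and two crowded ends. These ends lie within $3\cdot2^k$ of points $v,v'\in V_k$, respectively, and

$$0<(8-6)2^k\le d(v,v')<(16+6)2^k<2^{k+5}.$$

So $v$ and $v'$ are not both in $V_{k+5}$. Charge $t$ to one that lies in $V_k\setminus V_{k+5}$.

By (3) with $r=2^{k+3}$, the links of scale $k$ with an end within $3\cdot2^k$ of a given point have mass at most $2^\alpha$. Each point lies in $V_k\setminus V_{k+5}$ for at most five values of $k$. The total charged mass is therefore at most $5\cdot2^\alpha|V|\le|\nu|/2$. □

### 3.3 Construction of the Mask

Free ends allow us to choose one power function for all realizations.

PROPERTY 5. *Let $\nu$ be sparse, with link lengths at most $\bar\ell$. Suppose that almost all receivers are free, or that almost all transmitters are free. Then there are a restriction $\nu'$ of $\nu$ with $|\nu'|\ge|\nu|/4$ and a Borel function $P$ such that $(\ell_t/\bar\ell)^\alpha\le P(t)\le1$ for $\nu'$-almost all $t$, and*

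$$\iint\min\{1,b_P(s,t)\}\,d\nu'(s)\,d\nu'(t)\le C|\nu'|.\tag{4}$$

PROOF. The statement is invariant under scaling of the metric, so let $\bar\ell=1$. Assume first that the receivers are free.

Applying (3) at both ends of $s$ gives $\int_{\ell_t\ge\ell_s}w(s,t)\,d\nu(t)\le2$. By Fubini's theorem and Markov's inequality, the set $G$ of links $t$ satisfying

$$\int_{\ell_s\le\ell_t}w(s,t)\,d\nu(s)\le4\tag{5}$$

has mass at least $|\nu|/2$. Let $\nu_1$ be the restriction of $\nu$ to $G$.

Put $\eta=2^{-\alpha-4}$, and introduce the smoothed kernel

$$g(s,t)=\Big(\frac{\ell_t}{\ell_t+d(x_s,y_t)}\Big)^\alpha.$$

Define $W$ by iterating the equation

$$W(s)=1+\eta\int_{\ell_t>\ell_s}g(s,t)W(t)\,d\nu_1(t).\tag{6}$$

Lengths increase strictly along the iteration and $g\le1$. So the $k$th term of the resulting series is at most $(\eta|\nu|)^k/k!$. Hence $W$ is a bounded Borel solution with $W\ge1$.

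*Shorter links.* Equation (6) bounds the integral of $g(s,\cdot)W$ over links longer than $s$. We extend this bound to all links. Let $\ell_s\le\min\{\ell_t,\ell_{t'}\}$, and put $A=\ell_s+d(x_t,y_s)$ and $B=\ell_{t'}+d(x_s,y_{t'})$. Then $\ell_{t'}+d(x_t,y_{t'})\le A+B$, which gives

$$\frac{g(t,s)\,g(s,t')}{g(t,t')}\le\Big(\frac{\ell_s}A+\frac{\ell_s}B\Big)^\alpha\le2^\alpha\big(w(s,t)+w(s,t')\big).\tag{7}$$

For $t\in G$, let

$$H(t)=\eta\int_{\ell_s\le\ell_t}g(t,s)W(s)\,d\nu_1(s)<\infty.$$

Substitute (6) for $W(s)$. Using $g(t,s)\le w(s,t)$ for $\ell_s\le\ell_t$, together with (5) and (7), we get

$$\begin{aligned}H(t)&\le4\eta+8\cdot2^\alpha\eta^2\int g(t,t')W(t')\,d\nu_1(t')\\&=4\eta+\tfrac12\big(W(t)-1+H(t)\big).\end{aligned}$$

Thus $H(t)\le W(t)$, and consequently

$$\int g(s,t)W(t)\,d\nu_1(t)\le\frac{2W(s)}\eta\quad\text{for all }s\in G.\tag{8}$$

*Power range.* For $\ell_s<\ell_t$ we have $\ell_s^\alpha g(s,t)\le\ell_t^\alpha w(s,t)$. Let $J=\int\ell_s^\alpha W(s)\,d\nu_1(s)$. Multiplying (6) by $\ell_s^\alpha$, integrating and using (5) gives $J\le|\nu_1|+4\eta J$. So $J\le2|\nu_1|$.

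Let $\nu'$ be the restriction of $\nu_1$ to $\{t:\ell_t^\alpha W(t)\le4\}$. Then $|\nu'|\ge|\nu_1|/2$. Define

$$P(t)=\min\{1,4/W(t)\}.$$

We have $\ell_t^\alpha\le P(t)\le1$ for $\nu'$-almost all $t$, and $1/W\le P\le4/W$.

*Interference.* Since receivers are free, the pairs with $d(x_s,y_t)\le\ell_t/32$ contribute at most $M|\nu'|$ to (4). All other pairs satisfy

$$b_P(s,t)\le4\cdot33^\alpha\,g(s,t)\frac{W(t)}{W(s)}.$$

By (8), they contribute at most $8\cdot33^\alpha|\nu'|/\eta$. This proves (4).

*Free transmitters.* Let $\tilde t=(y_t,x_t)$. Reversal preserves sparsity and turns free transmitters into free receivers. Let $\tilde P$ be the function constructed above for the reversed measure, and put $P(t)=\ell_t^\alpha/\tilde P(\tilde t)$. The bounds $\ell_t^\alpha\le P(t)\le1$ are preserved. Moreover, $b_P(s,t)=b_{\tilde P}(\tilde t,\tilde s)$, so the double integral in (4) is unchanged. □

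THEOREM 1. *For any joint distribution of the links with mean measure $\Lambda$, we have $\mathbb E[\mathrm{OPT}]\le C\,\Gamma(\Lambda)$, where $C$ depends only on $\alpha$ and $\beta$.*

PROOF. Call $t$ *weak* if $2\beta N\ell_t^\alpha>1$, and *strong* otherwise. A successful weak link uses power greater than $1/2$. By Property 2, the expected number of weak links in an optimal set is at most $C\Gamma(\Lambda)$.

Let $S$ consist of the strong links in the optimal set, and apply Property 3 to it. Restrict the resulting sparse measure to lengths in a compact interval $[\underline\ell,\bar\ell]\subset(0,\infty)$, chosen so that at least half of the mass remains and $2\beta N\bar\ell^\alpha\le1$.

By Property 4, at least a quarter of the remaining mass has free receivers, or at least a quarter has free transmitters. Restriction preserves sparsity and freeness. Property 5 therefore gives $P$ and $\nu'\le\Lambda$ satisfying (4), with $|\nu'|\ge\mathbb E|S|/C$. Since $P(t)\ge(\ell_t/\bar\ell)^\alpha$, for $\nu'$-almost all $t$ we have

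$$m(t,P(t))\ge\frac{P(t)}{2\beta\ell_t^\alpha}>0.\tag{9}$$

Put $F(x,0)=0$ and, for $p>0$,

$$F(x,p)=\int\min\Big\{1,\frac p{m(t,P(t))\,d(x,y_t)^\alpha}\Big\}\,d\nu'(t).$$

By (4) and (9), there is a constant $B=B(\alpha,\beta)\ge1$ with $\int F(x_s,P(s))\,d\nu'(s)\le B|\nu'|/2$. Define

$$\psi(x)=\max\{p\in[0,1]:F(x,p)\le B\}.$$

The maximum exists because $F(x,\cdot)$ is non-decreasing, and is continuous on $(0,1]$. For $p>0$ the function $F(\cdot,p)$ is continuous. So $\{\psi\ge p\}$ is closed and $\psi$ is Borel.

Let $\nu''$ be the restriction of $\nu'$ to $\{s:F(x_s,P(s))\le B\}$. Then $|\nu''|\ge|\nu'|/2$. For $\nu''$-almost all $t$ we have $\psi(x_t)\ge P(t)$, and hence $m_\psi(t)\ge m(t,P(t))>0$. It follows that, for every $x$,

$$\int a_\psi(x,t)\,d\nu''(t)\le F(x,\psi(x))\le B.$$

Thus $(\psi,\nu''/B)$ is a plan, and $\mathbb E|S|\le C\Gamma(\Lambda)$. □

### 3.4 Throughput at Nash Equilibria

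Fix a plan $(\psi,\nu)$. Let $h=d\nu/d\Lambda$, chosen with values in $[0,1]$ and with $h=0$ wherever $m_\psi\le0$. *Mark* each non-idle node $i$ with probability $h(L_i)$, using fresh independent coins. The marked links have mean measure $\nu$.

Condition (2) bounds the expected effect of a fixed position $x$ on the marked links. The positions of informed transmitters may depend on the realized links, so we need a bound that holds for all $x$ at once.

PROPERTY 6. *Let the links be independent and let $\kappa>1$. There is a random subset of the marked nodes, called typical, with the following properties.*

- *The expected number of marked nodes that are not typical is at most $2|\nu|/(\kappa-1)^2$.*
- *In every realization and for every $x\in X$,*
$$\sum_{i\text{ typical}}a_\psi(x,L_i)\le1+\kappa+2\kappa3^\alpha.$$

PROOF. We consider only links with positive margin, and write $q_t=m_\psi(t)^{1/\alpha}$. For $\lambda\ge0$, let

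$$A(t,\lambda)=\{s:q_s\le q_t,\ q_s\,d(y_s,y_t)\le\lambda\}.$$

These sets increase with $\lambda$. For an integer $k\ge0$, let $A_k(t)$ be the union of those among them whose $\nu$-mass is at most $2^k$. Then $\nu(A_k(t))\le2^k$.

Call a marked node $i$ typical if, for every $k\ge0$, at most $\kappa2^k$ other marked nodes have links in $A_k(L_i)$. Given the link and mark of node $i$, this count is a sum of independent indicators, with mean and variance at most $2^k$. By Chebyshev's inequality, it exceeds $\kappa2^k$ with probability at most $2^{-k}/(\kappa-1)^2$. Summing over $k$ proves the first claim.

Consider a typical node with link $t$. Taking the least $k\ge0$ with $\nu(A(t,\lambda))\le2^k$ shows that $A(t,\lambda)$ contains at most

$$\kappa\big(1+2\nu(A(t,\lambda))\big)\tag{10}$$

other marked links.

Fix $x$ and $\lambda$, and put $f(s)=q_s\,d(x,y_s)$. Among the typical links with $f\le\lambda$, if there are any, choose $t$ with the largest $q_t$. Each of these links $s$ satisfies

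$$q_s\,d(y_s,y_t)\le f(s)+f(t)\le2\lambda,$$

and so lies in $A(t,2\lambda)$. Conversely, every $s\in A(t,2\lambda)$ has $f(s)\le f(t)+2\lambda\le3\lambda$. Hence (10) gives

$$|\{i\text{ typical}:f(L_i)\le\lambda\}|\le1+\kappa+2\kappa\,\nu\{f\le3\lambda\}.\tag{11}$$

We may assume $\psi(x)>0$. Set $\lambda=(\psi(x)/v)^{1/\alpha}$ and integrate (11) over $v\in(0,1)$. The indicator of $f(s)\le\lambda$ integrates to $a_\psi(x,s)$. The indicator of $f(s)\le3\lambda$ integrates to at most $3^\alpha a_\psi(x,s)$. The second claim now follows from (2). □

THEOREM 2. *Let the links be independent and let $(\psi,\nu)$ be a plan. Every behavior under $\psi$ satisfies $|\nu|\le C(T+R)$, where $C$ depends only on $\alpha$, $\underline c$ and $\bar c$.*

PROOF. Let $Q$ be the expected number of transmissions and $U$ the expected total utility. Then $U\le T-\underline c(Q-T)\le T$. Backing off is a local strategy, so $U+R\ge0$. Therefore

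$$Q\le(1+1/\underline c)(T+R).\tag{12}$$

Consider the local strategy in which node $i$ transmits with power $\psi(x_i)$ exactly when it is marked. Call a marked node *blocked* if this transmission would fail against the actual powers of the other nodes. Let $Z$ be the expected number of blocked nodes. Summing the regret inequalities for these unilateral deviations gives

$$|\nu|-(1+\bar c)Z\le U+R\le T+R.\tag{13}$$

A blocked node has $I_i\ge m_\psi(L_i)$. If nonnegative terms sum to at least one, they still do so after each is truncated at one. Since $p_j\le\psi(x_j)$, a blocked node thus satisfies

$$\sum_{j\ne i:\,p_j>0}a_\psi(x_j,L_i)\ge1.\tag{14}$$

Apply Property 6 with $\kappa=1+2\sqrt{1+\bar c}$. Summing (14) over the typical blocked nodes, and counting the other marked nodes separately, we obtain

$$Z\le\frac{|\nu|}{2(1+\bar c)}+(1+\kappa+2\kappa3^\alpha)\,Q.$$

Substituting this and (12) into (13) proves the theorem. □

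We can now prove the main result.

THEOREM 3. *There is a constant $C=C(\alpha,\beta,\underline c,\bar c)$ with the following property. For every network domain, noise level and mean measure $\Lambda$, there is a mask $\psi$ such that, whenever the links are independent with mean measure $\Lambda$, every behavior under $\psi$ satisfies*

$$\mathbb E[\mathrm{OPT}]\le C\,(T+R).$$

*In particular, every Nash equilibrium has $T\ge\mathbb E[\mathrm{OPT}]/C$, whatever nodes observe in addition to their own states. If the scheduler is restricted to powers in $\{0,1\}$, the mask $\psi\equiv1$ suffices.*

PROOF. Choose a plan with $|\nu|\ge\Gamma(\Lambda)/2$, and combine Theorems 1 and 2. For the last claim, use Property 2 in place of Theorem 1. □

The theorem also covers malicious nodes, one of the concerns of [1]. Suppose that $k$ of the nodes act arbitrarily within the mask, possibly knowing all locations, while the others play best responses. Since $R_i\le1+\bar c$ always holds, we get $T\ge\mathbb E[\mathrm{OPT}]/C-(1+\bar c)k$.

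### 3.5 Example: Nested Links at Random Scales

This example shows that the mask cannot be omitted. It is a random version of the nested instance with square-root powers in [15]. Let $X=\mathbb R$ and $N=0$. Link $i$ goes from $-D_i$ to $D_i$, where the $\ln D_i$ are independent and uniform on $[-n,0]$.

Under $\psi\equiv1$, the proof of Property 1 gives an equilibrium in which all transmissions use full power. At any receiver, each shorter transmitting link is then at least as strong as the desired signal. Considering the longest successful link shows that $T\le1+1/\beta$.

Now let $\psi(x)=|x|^{\alpha/2}$ on $[-1,0)$, and $\psi=0$ elsewhere. For $x\in[-1,0)$ and $t=(-D,D)$,

$$a_\psi(x,t)\le\beta\cosh^{-\alpha}\Big(\frac{\ln D-\ln|x|}2\Big).$$

In the variable $\ln D$, the measure $\Lambda$ is Lebesgue measure on $[-n,0]$. The bound above is integrable over the real line, so a constant multiple of $\Lambda$ satisfies (2). By Theorem 2, every equilibrium under this mask has throughput $\Theta(n)$.

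## 4. EXTENSIONS AND FUTURE WORK

We first allow dependent locations. Say that the *pair correlation is at most $K$*, where $K\ge1$, if the joint law of $(L_i,L_j)$ on pairs of links is at most $K\mu_i\otimes\mu_j$ for all $i\ne j$.

THEOREM 4. *Suppose that the pair correlation is at most $K$ and that nodes use local strategies. Then the mask of Theorem 3 gives $\mathbb E[\mathrm{OPT}]\le CK(T+R)$, with $C=C(\alpha,\beta,\underline c,\bar c)$. Conversely, for fixed $\beta$, a fixed common cost $c$ and every large integer $K$, there is such a network in which every equilibrium, under every mask, has $T=O(\mathbb E[\mathrm{OPT}]/K)$.*

PROOF. Theorem 1 and inequalities (12)–(14) do not use independence. Let $\sigma_j(s)$ be the probability that node $j$ transmits on link $s$. By (14) and (2),

$$Z\le K\sum_j\int\sigma_j(s)\int a_\psi(x_s,t)\,d\nu(t)\,d\mu_j(s)\le KQ.$$

Together with (12) and (13), this proves the upper bound.

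For the converse, take $N=0$, $n=K$ and $\epsilon=2/(cn)\le1$. All non-idle nodes have the same fixed link. With probability $\epsilon$ all nodes are non-idle, and otherwise a single uniformly chosen node is. Each node is non-idle with probability $\pi=\epsilon+(1-\epsilon)/n\ge1/n$. Since $\epsilon\le\pi\le n\pi^2$, the pair correlation is at most $K$. Also, $\mathrm{OPT}\ge1$.

Summing (1) over the successful nodes shows that there are at most $1+1/\beta$ of them. Let $\sigma$ be the sum of the nodes' transmission probabilities when non-idle. At equilibrium,

$$0\le U\le\frac\sigma n+\epsilon\big((1+c)(1+1/\beta)-c\sigma\big).$$

Thus $\sigma\le2(1+c)(1+1/\beta)/c$, and $T\le\pi\sigma=O(1/K)$. □

The ad hoc model proposed in [1] lets a receiver capture the strongest signal. Our result covers this rule whenever capture requires a fixed ratio greater than one.

THEOREM 5. *Let $X$ be the Euclidean plane, $N=0$, $\alpha>2$ and $\beta>1$. Replace the sum defining $I_i$ in (1) by a maximum, both in the game and in OPT. For every $\Lambda$, there is a mask under which $\mathbb E[\mathrm{OPT}]\le C(T+R)$ for all independent links with mean measure $\Lambda$ and all behaviors. Here $C=C(\alpha,\beta,\underline c,\bar c)$.*

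PROOF. Two members $s,t$ of a successful set still satisfy $b_P(s,t)b_P(t,s)<\beta^{-2}$. Put $\delta=\beta^{1/\alpha}-1$, and suppose that $\ell_s,\ell_t\ge r$. If their transmitters, or their receivers, were within $\delta r$ of each other, we would have

$$d(x_s,y_t)\,d(x_t,y_s)\le(1+\delta)^2\ell_s\ell_t,$$

which is a contradiction. So among the links of length at least $r$, the transmitters are $\delta r$-separated, and so are the receivers.

Since $\alpha>2$, the sum of $(r/(r+|z-v|))^\alpha$ over any $\delta r$-separated planar set of points $v$ is at most $C(\alpha,\delta)$. This proves Property 3 for the new rule. All links are strong, so the proof of Theorem 1 applies. The proof of Theorem 2 uses the reception rule only through (14), which remains valid because a maximum is at most a sum. □

Some assumption on the channel gains is also necessary, as the following adaptation of an example from [16] shows. Let $N=0$, $\beta\ge1$ and $k\ge2$. Form $k^k$ groups of $k$ nodes, each non-idle independently with probability $1/k$. Direct gains and gains between different groups equal $1$. Cross gains within a group equal $0$. Then $\mathbb E[\mathrm{OPT}]\ge(1-1/e)k$.

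Under any local strategies, let $E_i$ be the event that $i$ is the strongest transmitting node, with ties broken by index. On $E_i$, only the group of $i$ can succeed. Making another node $j$ idle preserves $E_i$. Independence therefore gives $\mathbb P(E_i,\ j\text{ non-idle})\le\mathbb P(E_i)/(k-1)$. Summing over $i$ and its group yields $T\le2$.

Several questions remain. We have not tried to optimize the constants. We have treated neither fading, nor unequal packet values, nor capture with ratio exactly one. It would also be useful to know how few snapshots of a network suffice to learn a good mask.

## 5. CONCLUSIONS

For independently located links under geometric path loss, location exchange and cooperation together are worth only a constant factor in packet throughput. A power mask determined by the mean traffic suffices to bring every equilibrium of the random access game within this factor of a fully informed scheduler with power control. The guarantee is unaffected by additional information at the nodes, and it degrades linearly with regret. For dependent locations and local strategies, the worst-case loss is proportional to the bound on the pair correlation.

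## REFERENCES

[1] H. Inaltekin, M. Chiang and H. V. Poor. A cut-off phenomenon in location based random access games with imperfect information. arXiv:0907.0255.

[2] H. Inaltekin, M. Chiang, H. V. Poor and S. B. Wicker. Selfish random access over wireless channels with multipacket reception. *IEEE J. Sel. Areas Commun.*, 30(1), 2012.

[3] M. K. Hanawal, E. Altman and F. Baccelli. Stochastic geometry based medium access games in mobile ad hoc networks. arXiv:1112.3741.

[4] M. Andrews and M. Dinitz. Maximizing capacity in arbitrary wireless networks in the SINR model: Complexity and game theory. In *Proc. INFOCOM*, 2009.

[5] E. I. Ásgeirsson and P. Mitra. On a game theoretic approach to capacity maximization in wireless networks. arXiv:1008.1556.

[6] M. Dinitz and M. Parter. Braess's paradox in wireless networks: The danger of improved technology. arXiv:1308.0173.

[7] J. Dams, M. Hoefer and T. Kesselheim. Sleeping experts in wireless networks. In *Proc. DISC*, 2013.

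[8] T. Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. arXiv:1007.1611.

[9] T. Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. arXiv:1205.1331.

[10] M. M. Halldórsson, S. Holzer, P. Mitra and R. Wattenhofer. The power of non-uniform wireless power. arXiv:1210.3371.

[11] O. Göbel, M. Hoefer, T. Kesselheim, T. Schleiden and B. Vöcking. Online independent set beyond the worst-case: Secretaries, prophets, and periods. arXiv:1307.3192.

[12] T. Roughgarden. The price of anarchy in games of incomplete information. In *Proc. ACM EC*, 2012.

[13] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35(5), 2006.

[14] E. J. Balder. Generalized equilibrium results for games with incomplete information. *Math. Oper. Res.*, 13(2), 1988.

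[15] A. Fanghänel, T. Kesselheim, H. Räcke and B. Vöcking. Oblivious interference scheduling. In *Proc. PODC*, 2009.

[16] M. Babaioff, N. Immorlica and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *Proc. SODA*, 2007.
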